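\documentclass[12pt]{article}
\usepackage[a4paper, margin=0.98in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{claim}[thm]{Claim}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Wo}{W_{\mathrm{opt}}}
\newcommand{\Wp}{W_{\mathrm{pot}}}

\begin{document}
\title{The Price of Stability in Hypergraphical\\ Clustering Games of Mis-Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smorodinsky and Smorodinsky bounded the price of anarchy of two coloring games on hypergraphs. We study how much of the loss remains at the best pure Nash equilibrium. Let there be $k\ge2$ colors and let $r\ge3$. For non-monochromatic seeking agents and hyperedges of size at least $r$, the price of stability is exactly $1+\frac{1}{(k-1)r}$, the same as the price of anarchy. For conflict-free seeking agents and hyperedges of size exactly $r$, it is infinite when $r\ge 2k$ and at most $\frac{2k-2}{2k-r}$ otherwise. The last bound is asymptotically tight: the price of stability tends to $\frac{2}{2-\alpha}$ when $k\to\infty$ and $r/k\to\alpha<2$.
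\end{abstract}

\section{Introduction}

Suppose that radio stations choose among $k$ frequencies, and that each station wants to reach as many listeners as it can without interference. The stations are the vertices of a hypergraph, and the stations within range of one listener form a hyperedge. Smorodinsky and Smorodinsky \cite{SS} introduced hypergraphical clustering games of mis-coordination to model situations of this kind. Every vertex picks a color and is paid separately by each hyperedge that contains it. They considered two payment rules:
\begin{itemize}
\item A {\em non-monochromatic seeking} vertex is paid by the hyperedges that show at least two colors.
\item A {\em conflict-free seeking} vertex is paid by the hyperedges in which nobody else has its color.
\end{itemize}
For both rules they bounded the price of anarchy (PoA), which compares the social optimum with the worst pure equilibrium.

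One may hope to improve on these bounds by choosing the equilibrium. A regulator who cannot impose frequencies can still propose an assignment from which no station wishes to deviate. The loss that such a regulator cannot avoid is the price of stability (PoS), which compares the optimum with the best pure equilibrium. On graphs there is no such loss, because a maximum $k$-cut is an equilibrium.

We show that hypergraphs behave differently. For non-monochromatic seeking agents, the bound of \cite{SS} cannot be improved at all by choosing the equilibrium. For conflict-free seeking agents we find the asymptotically exact limit of the improvement. For example, when the number of colors equals the size of the hyperedges and both are large, \cite{SS} places the PoA between $e$ and $3$. We prove that the PoS tends to $2$. In the hypergraphs that show this, {\em every} pure equilibrium gives a unique color to only a $1/3+o(1)$ fraction of an average hyperedge. A uniformly random coloring achieves $1/e$, and the optimum achieves $2/3$, up to $o(1)$.

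\subsection{Related literature}

Hypergraphical games are due to Papadimitriou and Roughgarden \cite{PR}. On graphs both of our games are the Max $k$-Cut game, whose PoA is $\frac{k}{k-1}$ \cite{KPR}. Anshelevich, Postl and Wexler \cite{APW} study the PoA and PoS of assignment games with pairwise conflicts, and Aloisio, Flammini and Vinci \cite{AFV} study inefficiency in hedonic games on hypergraphs.

The closest work is \cite{SS}. It proves that the PoA is $1+\frac1{(k-1)r}$ for non-monochromatic seeking agents when all hyperedges have size at least $r\ge 3$. For conflict-free seeking agents and hyperedges of size $r\le k$, it places the PoA between $(\frac k{k-1})^{r-1}$ and $\frac{2k+r-2}{2k-r}$. Both bounds are multiplied by $\frac{k-1}r$ when $k<r<2k$, and the PoA is infinite when $r\ge2k$. A remark after \cite[Claim 4.1]{SS} says that the best equilibrium for non-monochromatic seeking agents is socially optimal. This is true for uniform hypergraphs, but Theorem~\ref{thm:nm} shows that it fails when two hyperedge sizes are allowed. Apart from that remark, we know of no earlier bound on the PoS of these games other than $1\le PoS\le PoA$.

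Our upper bounds use the potential method of Anshelevich et al.\ \cite{ADKTWR} together with the equilibrium inequalities, as was done for congestion games in \cite{CK,CG}. The quality of potential optimizers is studied in its own right in \cite{AS,KM}. A lower bound on the PoS must control all the other equilibria as well. For this we borrow {\em spatial coupling} from coding theory \cite{FZ,KRU}; see \cite{HMU} for its use in other graphical models. The shift argument in Section~\ref{sec:tool} is adapted from Yedla, Jian, Nguyen and Pfister \cite{YJNP}. Their proof relies on a monotonicity that our games lack, and we use decreasing weights in its place.

\subsection{Organization of the paper}
Section~\ref{sec:model} fixes notation and Section~\ref{sec:results} states the theorems. Section~\ref{sec:tool} reduces the lower bounds to the design of finite objects that we call templates. Sections~\ref{sec:nm} and~\ref{sec:cf} treat the two kinds of agents. Section~\ref{sec:disc} considers a third utility function from \cite{SS} and lists what remains open.

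\section{Model}\label{sec:model}

Throughout, $k\ge2$ and $r\ge3$. A hypergraph $H=(V,\E)$ is finite and unweighted, has at least one hyperedge, and has no repeated hyperedges. As in \cite{SS}, $\HH_r$ and $\HH_{\ge r}$ are the families in which all hyperedges have size exactly $r$ and at least $r$, respectively. A coloring is a map $c:V\to[k]$. There are two games:
\begin{enumerate}
\item In the {\em non-monochromatic} (NM) game, the utility of $v$ is the number of hyperedges $e\ni v$ on which $c$ is not constant.
\item In the {\em conflict-free} (CF) game, it is the number of hyperedges $e\ni v$ with $c(v)\notin c(e\setminus\{v\})$.
\end{enumerate}
The social welfare $SW(c)$ is the sum of the utilities. By an {\em equilibrium} we always mean a pure Nash equilibrium. Let $O(H,k)$ be the largest welfare of a coloring and $BE(H,k)$ the largest welfare of an equilibrium. For a family $\mathcal H$ put
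$$PoS(\mathcal H,k)=\sup_{H\in\mathcal H}\frac{O(H,k)}{BE(H,k)},$$
where a positive number divided by zero is $\infty$.

For a tuple $a=(a_1,\dots,a_m)$ of colors define $\phi(a)$ and $\sigma(a)$ as follows. In the NM game, $\phi(a)$ is $0$ if $a$ is constant and $1$ otherwise, and $\sigma(a)=m\phi(a)$. In the CF game, $\phi(a)$ is the number of colors that occur in $a$, and $\sigma(a)$ is the number that occur exactly once. In both games $SW(c)=\sum_e\sigma(c|_e)$.

By \cite[Claims 4.1 and 5.1]{SS}, the sum $\sum_e\phi(c|_e)$ is a {\em potential}: when one vertex changes its color, the sum changes by the same amount as that vertex's utility. So the equilibria are the colorings whose potential no single vertex can raise. Note that changing one entry of a tuple changes $\phi$ by at most $1$.

\section{Results}\label{sec:results}

\begin{thm}\label{thm:nm}
In the NM game, for all $r\ge3$ and $k\ge2$,
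$$PoS(\HH_{\ge r},k)=1+\frac1{(k-1)r}.$$
This value is approached by hypergraphs that each have only two hyperedge sizes.
\end{thm}

\begin{thm}\label{thm:cf}
In the CF game, for all $r\ge3$ and $k\ge2$:
\begin{enumerate}
\item If $k\ge r$, then
$\displaystyle\frac{k-1}{r-1}\left(\Big(\frac k{k-1}\Big)^{r-1}-1\right)\le PoS(\HH_r,k)\le\frac{2k-2}{2k-r}$.
\item If $\frac r2<k<r$, then
$\displaystyle\frac{k-1}{2k-r}\le PoS(\HH_r,k)\le\frac{r-1}r\cdot\frac{2k-2}{2k-r}$.
\item If $k\le\frac r2$, then $PoS(\HH_r,k)=\infty$.
\end{enumerate}
\end{thm}

Our main theorem shows that the bound $\frac{2k-2}{2k-r}=1+\frac{r-2}{2k-r}$ is asymptotically tight, even in its excess over $1$, as long as $r/k$ stays away from $2$.

\begin{thm}\label{thm:main}
Fix $\epsilon>0$. In the CF game, as $k\to\infty$,
$$PoS(\HH_r,k)=1+(1-o(1))\frac{r-2}{2k-r}$$
uniformly over $3\le r\le(2-\epsilon)k$. In particular, $PoS(\HH_r,k)\to\frac2{2-\alpha}$ when $k\to\infty$ and $r/k\to\alpha\in[0,2)$.
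\end{thm}

\section{From templates to hypergraphs}\label{sec:tool}

This section applies to both games. A {\em template} consists of a finite set $T$ of {\em types} and a random tuple $\mathbf t$ of types that takes finitely many values. A type may occur several times in $\mathbf t$. A {\em profile} $p$ assigns to each type $t$ a probability distribution $p_t$ on $[k]$.

Given $p$, draw $\mathbf t$ and color its entries independently, using $p_t$ for an entry of type $t$. Let $\Phi(p)$ and $W(p)$ be the expected values of $\phi$ and $\sigma$ on the resulting tuple. Both are polynomials in $p$. Put
$$\Wo=\max_pW(p),\qquad \Wp=\max\{W(p): p\text{ maximizes }\Phi\}.$$

\begin{lem}\label{lem:template}
Consider a template whose tuples all have length at least $r$, and let $\epsilon>0$. There is a hypergraph $H=(V,\E)$ with
$$O(H,k)\ge(\Wo-\epsilon)|\E|\qquad\text{and}\qquad BE(H,k)\le(\Wp+\epsilon)|\E|,$$
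in which the size of every hyperedge is either $r$ or the length of a tuple of the template.
\end{lem}

We first show how to force the colors of some vertices, without weights or repeated hyperedges.

\begin{claim}\label{claim:pin}
Let $X$ be a non-empty set of vertices of a hypergraph $G$, let $b:X\to[k]$, and put $d=\sum_{v\in X}(\deg v+1)$. One can add new vertices and $O_{k,r}(d)$ hyperedges of size $r$, which meet $G$ only in $X$, so that every equilibrium agrees with $b$ on $X$ after a renaming of the colors.
\end{claim}

\begin{proof}
Fix $m\ge r$ with $\binom{m-1}{r-2}>\binom{km-1}{r-3}$; any large $m$ will do. A {\em link} between vertices $u$ and $v$ consists of a set $Z$ of $km$ new vertices, all $r$-subsets of $Z$, and all sets $\{u,v\}\cup S$ with $S\subset Z$ and $|S|=r-2$. Each link has its own set $Z$. As $r\ge3$, different links share no hyperedge.

In an equilibrium each color occurs exactly $m$ times in $Z$. Otherwise there are colors $i,j$ that occur $n_i\ge m+1$ and $n_j\le m-1$ times. Recoloring one vertex from $i$ to $j$ raises the potential of the $r$-subsets of $Z$ by
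$$\binom{n_i-1}{r-1}-\binom{n_j}{r-1}\ \text{ (NM)},\qquad
\binom{km-n_j-1}{r-1}-\binom{km-n_i}{r-1}\ \text{ (CF)}.$$
Both quantities are at least $\binom{m-1}{r-2}$. The vertex lies in only $\binom{km-1}{r-3}$ other hyperedges, so the move is profitable.

When $Z$ is colored evenly, symmetry shows that the potential of the link depends only on whether $c(u)=c(v)$. It is larger by a fixed integer $\tau\ge1$ when $c(u)\ne c(v)$. Indeed, moving $u$ away from the color $c(v)$ lowers $\phi$ on no hyperedge of the link, and raises it whenever all of $S$ has color $c(v)$.

Now add vertices $h_1,\dots,h_k$ and join every two of them by $d+1$ links. Join each $v\in X$ to each $h_i$ with $i\ne b(v)$ by $\deg v+1$ links, where the degree is taken in $G$. Consider an equilibrium. If two of the $h_i$ had the same color, one of them could move to a color used by no $h_i$. It would gain at least $(d+1)\tau$ and lose at most $d\tau$. So after renaming we have $c(h_i)=i$ for all $i$. If $c(v)\ne b(v)$ for some $v\in X$, then moving to $b(v)$ would gain $(\deg v+1)\tau$ and lose at most $\deg v$. Hence $c$ agrees with $b$.
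\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:template}]
We choose a large integer $n$ and then a much larger integer $N$. The constants in $O(\cdot)$ depend only on $k$, $r$ and the template, unless a subscript says otherwise. The notation $o(1)$ refers to $N\to\infty$ with $n$ fixed. Put
$$w=n^2,\qquad L=n^3,\qquad \lambda_s=\frac{2(L+1-s)}{L(L+1)}\quad(1\le s\le L+1).$$
Then $\sum_{s=1}^L\lambda_s=1$ and $\lambda_{L+1}=0$. For $s\le L$ we have $\lambda_s\le2/L$ and $\lambda_s-\lambda_{s+1}\ge\lambda_s/L$.

\medskip\noindent{\bf The construction:}
For each type $t$ and each {\em layer} $\ell\in\{1-w,\dots,L\}$ take a class $V_{t,\ell}$ of $N$ vertices. Generate a random tuple of vertices as follows. Choose $s\in[L]$ with probability $\lambda_s$, and draw $\mathbf t$ independently. Then, independently for each entry $t$ of $\mathbf t$, choose a uniform layer $\ell\in\{s-w+1,\dots,s\}$ and a uniform vertex of $V_{t,\ell}$.

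Fix a coloring $c$ of all the classes. Let $p^\ell$ be the profile in which $p^\ell_t$ is the distribution of colors in $V_{t,\ell}$, and let
$$q^s=\frac1w\sum_{\ell=s-w+1}^sp^\ell\qquad(0\le s\le L).$$
We attach two bounded numbers to a tuple of vertices. Its {\em welfare} is $\sigma$ of its colors. Its {\em gain} is a sum over its entries in layers $\ell\ge1$. An entry in $V_{t,\ell}$ contributes the expected change in $\phi$ when the color of that entry alone is redrawn from $p_t^{\ell-1}$.

Given $s$ and $\mathbf t$, the colors of the entries are independent and are distributed according to $q^s$. So the expected welfare is $\sum_s\lambda_sW(q^s)$. Suppose in addition that $p^\ell=p^0$ for all $\ell\le0$. Then redrawing an entry as above replaces its distribution $q_t^s$ by $q_t^{s-1}$. By the product rule, the expected gain is
\begin{equation}\label{eq:gain}
\sum_{s=1}^L\lambda_s\,\nabla\Phi(q^s)\cdot(q^{s-1}-q^s).
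\end{equation}

Draw $N^2$ independent tuples of vertices. With probability $1-o(1)$ the following three statements hold.
\begin{itemize}
\item For every coloring, the average welfare and the average gain are within $N^{-1/4}$ of their expectations. This follows from Hoeffding's inequality: one coloring fails with probability $\exp(-\Omega(N^{3/2}))$, and there are $\exp(O_n(N))$ colorings.
\item Only $o(N^2)$ tuples repeat a vertex or have the same vertex set as another tuple. Their expected number is $O_n(N)$, because all lengths are at least $3$.
\item At most $3N^2/n$ tuples meet a layer $\ell\le0$. Meeting such a layer requires $s<w$, which has probability at most $2w/L=2/n$.
\end{itemize}
Fix such an outcome, discard the tuples in the second statement, and let $G$ have the vertex sets of the others as hyperedges. Let $X$ consist of the layers $\ell\le0$. Choose $b$ so that all these layers have the same profile, within $O(1/N)$ of a maximizer of $\Phi$. Let $H=(V,\E)$ be the hypergraph given by Claim~\ref{claim:pin}. For large $N$ it has $O(N^2/n)$ additional hyperedges, so $|\E|=(1+O(1/n))N^2$. Consequently every coloring of $H$ satisfies
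\begin{equation}\label{eq:sw}
\frac{SW(c)}{|\E|}=\sum_{s=1}^L\lambda_sW(q^s)+O(1/n)+o(1).
\end{equation}
Coloring every layer within $O(1/N)$ of a maximizer of $W$ proves the bound on $O(H,k)$.

\medskip\noindent{\bf The equilibria:}
Let $c$ be an equilibrium, with colors renamed so that it agrees with $b$. Put $D_s=\max\Phi-\Phi(q^s)$. Then $D_s\ge0$ and $D_0=o(1)$. Vertices in layers $\ell\ge1$ lie only in hyperedges of $G$. The total gain of these hyperedges is therefore a sum of expected profits from unilateral deviations, and so it is not positive. Hence \eqref{eq:gain} is at most $o(1)$.

Since $q^{s-1}-q^s=(p^{s-w}-p^s)/w$, Taylor's formula gives
$$\nabla\Phi(q^s)\cdot(q^{s-1}-q^s)=D_s-D_{s-1}+O(w^{-2}).$$
Summing by parts,
$$\frac1L\sum_{s=1}^L\lambda_sD_s\le\sum_{s=1}^L(\lambda_s-\lambda_{s+1})D_s
=\lambda_1D_0+\sum_{s=1}^L\lambda_s(D_s-D_{s-1})\le O(w^{-2})+o(1).$$
Thus $\sum_s\lambda_sD_s\le O(1/n)+o(1)$. By compactness there is a constant $K$, independent of $n$ and $N$, such that every profile $q$ satisfies
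$$W(q)\le\Wp+\epsilon/2+K(\max\Phi-\Phi(q)).$$
Substituting this in \eqref{eq:sw} gives $SW(c)\le(\Wp+\epsilon)|\E|$ once $n$, and then $N$, are large enough.
\end{proof}

So a template with $\Wo>0$ proves the lower bound $\Wo/\Wp$ on $PoS(\HH_{\ge r},k)$. If all its tuples have length $r$, it proves the same bound on $PoS(\HH_r,k)$.

\section{Non-monochromatic seeking agents}\label{sec:nm}

The potential counts a hyperedge once, whereas the welfare counts it once for each of its vertices. We exploit this with rare and very large hyperedges.

\begin{proof}[Proof of Theorem~\ref{thm:nm}]
{\bf Upper Bound:} The PoS is at most the PoA, which equals $1+\frac1{(k-1)r}$ by \cite[Theorem 3.2]{SS}.

\medskip\noindent{\bf Lower Bound:} Fix $\theta\in(0,1)$ and let $R>r$ be large. Take $T=[k]$. For each ordered pair $i\ne j$, give weight $1$ to the tuple $(i,\dots,i,j)$ of length $r$. For each $i$, give weight $\theta/R$ to the tuple $(i,\dots,i)$ of length $R$. Normalizing the weights to probabilities does not affect $\Wo/\Wp$, so we leave them as they are.

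A profile maximizes $\Phi$ exactly when it minimizes the expected monochromatic weight
$$S(p)+\frac\theta R\sum_{i,a}p_i(a)^R,\qquad\text{where } S(p)=\sum_{i\ne j}\sum_ap_i(a)^{r-1}p_j(a).$$
The {\em identity profile}, given by $p_i(i)=1$ for all $i$, has monochromatic weight $\theta k/R$. So a minimizer $p$ has $S(p)\le k/R$. Now $S$ vanishes only when the $k$ distributions have disjoint supports, that is, at the identity profile and its renamings. By compactness, if $R$ is large then after renaming colors $p_i(i)^{r-1}>\theta$ for every $i$.

Put $\xi=\sum_j(1-p_j(j))=\sum_{i\ne j}p_j(i)$. If $\xi>0$, then $S(p)>\theta\xi$. Also, by Bernoulli's inequality,
$$\frac\theta R\sum_ip_i(i)^R\ge\frac{\theta k}R-\theta\xi.$$
Together these contradict minimality. So $p$ is the identity profile, and $\Wp=rk(k-1)$.

Next let type $i$ take color $i$ with probability $1-R^{-1/2}$, and some other fixed color otherwise. As $R\to\infty$, every tuple, short or long, is non-monochromatic with probability tending to $1$. Hence $\Wo\ge rk(k-1)+\theta k-o(1)$. Apply Lemma~\ref{lem:template}, let $R\to\infty$, and then let $\theta\to1$.
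\end{proof}

\section{Conflict-free seeking agents}\label{sec:cf}

\subsection{Bounds for all $k$ and $r$}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:cf}]
Let $H\in\HH_r$ with $r<2k$. Let $c$ maximize the potential, so that $c$ is an equilibrium. Put $a=SW(c)/|\E|$ and $b=O(H,k)/|\E|$. By \cite[Lemma 5.2]{SS}, every equilibrium has welfare at least $|\E|r\frac{2k-r}{2k+r-2}$. Therefore
\begin{equation}\label{eq:upper}
\frac{a+r-2}{2a}\le\frac12+\frac{(r-2)(2k+r-2)}{2r(2k-r)}=\frac{r-1}r\cdot\frac{2k-2}{2k-r}.
\end{equation}
Every $r$-tuple of colors satisfies $\phi\le(r+\sigma)/2$. So the average of $\phi$ over the hyperedges is at most $(r+a)/2$ under $c$, and hence also under an optimal coloring.

A tuple with a repeated color has $\sigma\le\phi-1$. If $k<r$, all tuples are of this kind, and $b\le(a+r-2)/2$. In general we still have $\frac{r-1}r\sigma\le\phi-1$, since equality holds when no color is repeated. This gives $\frac{r-1}rb\le(a+r-2)/2$. Both upper bounds now follow from \eqref{eq:upper}.
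\end{proof}

The lower bound in part 1 needs an inequality between symmetric means. Its case $k=r$ is known; to our knowledge it goes back to a problem of Janous, Kuczma and Klamkin. Let $k\ge r$ and $y\in[0,1]^k$, and let $\bar y$ be the mean of $y$. For uniformly random distinct indices $i_1,\dots,i_r$ put
$$h_d=\Ex\big[y_{i_1}^{r-d+1}y_{i_2}\cdots y_{i_d}\big]\qquad(1\le d\le r).$$

\begin{lem}\label{lem:means}
Let $d_0=k(1-(1-1/k)^r)$ and $q_0=\frac{r-d_0}{r-1}$. Then $\bar y^{\,r}\le q_0h_1+(1-q_0)h_r$.
\end{lem}

\begin{proof}
We use the classical inequalities of Schur and Muirhead \cite{HLP}. For $2\le d\le r-1$,
$$h_{d-1}-2h_d+h_{d+1}=\Ex\big[y_{i_1}^{r-d}(y_{i_1}-y_{i_2})(y_{i_1}-y_{i_3})\,y_{i_4}\cdots y_{i_{d+1}}\big].$$
After averaging over the orderings of $i_1,i_2,i_3$, this is non-negative by Schur's inequality. So $h_d$ is convex in $d$, and $h_d\le\frac{r-d}{r-1}h_1+\frac{d-1}{r-1}h_r$.

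Now $\bar y^{\,r}$ is the expected product of $y$ over $r$ independent uniform indices. Condition on which of these indices coincide, and suppose that $d$ values occur. Their multiplicities are majorized by $(r-d+1,1,\dots,1)$. By Muirhead's inequality the conditional expectation is at most $h_d$. Since the mean of $d$ is $d_0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of the lower bound in part 1 of Theorem~\ref{thm:cf}]
Take $T=[k]$ and $q\in(q_0,1)$. With probability $q$, the tuple consists of $r$ copies of one uniformly random type. Otherwise it consists of $r$ uniformly random distinct types.

Given a profile $p$ and a color $a$, put $y_i=1-p_i(a)$. By Lemma~\ref{lem:means}, the probability that $a$ does not occur is
$$qh_1+(1-q)h_r\ge\bar y^{\,r}+(q-q_0)(h_1-h_r).$$
By the AM--GM inequality, $h_1\ge h_r$, with equality only if $y$ is constant. The numbers $\bar y$ of the $k$ colors add up to $k-1$. By strict convexity, the expected number of missing colors is therefore at least $k(1-1/k)^r$, with equality exactly when every $p_i$ is uniform. Hence $\Wp=r(1-1/k)^{r-1}$.

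The identity profile shows that $\Wo\ge r(1-q)$. Apply Lemma~\ref{lem:template}, let $q\to q_0$, and use $1-q_0=\frac{k-1}{r-1}(1-(1-1/k)^{r-1})$.
\end{proof}

In the remaining templates $T=[k]\times[k]$, and we say that the type $(i,j)$ lies in row $i$ and column $j$. The {\em row profile} gives this type the color $i$, and the {\em column profile} gives it the color $j$.

\begin{proof}[Proof of the lower bounds in parts 2 and 3 of Theorem~\ref{thm:cf}]
Let $k<r$. Fix the rows of the $r$ entries, dividing them among the $k$ rows as evenly as possible. Every row is used, and $\max(2k-r,0)$ rows are used exactly once. With probability $1-\eta$ the columns are $(1,2,\dots,k-1,k,\dots,k)$. With probability $\eta>0$ they are independent and uniform.

The row profile has $\Phi=k$. So under any maximizer of $\Phi$, every color occurs with probability $1$. When the columns are independent, this is possible for a color $a$ only if all types in some row take $a$ with probability $1$. Thus every maximizer is a renaming of the row profile, and $\Wp=\max(2k-r,0)$. The column profile gives $\Wo\ge(1-\eta)(k-1)$. Apply Lemma~\ref{lem:template} and let $\eta\to0$.
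\end{proof}

\subsection{The asymptotically tight construction}

Fix $\alpha\in(0,2)$ and put
$$\pi_0=\frac{2-\alpha}{2+\alpha},\qquad\pi_1=\alpha\pi_0,\qquad\pi_2=\frac{\alpha^2}{2+\alpha}.$$
These numbers form a distribution on $\{0,1,2\}$ with mean $\alpha$. The proof of the upper bound tells us what to aim for when $r\approx\alpha k$. In the equilibrium, a color should occur $m$ times in a hyperedge with probability $\pi_m$. The optimum should use almost as many colors in a hyperedge, but should put all its repetitions into one color.

Accordingly, fix $\gamma\in(0,1)$ and put $\beta=\gamma(1-\pi_0)$ and $\theta=\beta/\alpha=\frac{2\gamma}{2+\alpha}$. Both lie in $(0,1)$. Define a random tuple over $[k]\times[k]$ in three steps:
\begin{enumerate}
\item Independently for each row $i$, create $m_i$ entries in that row, where $\Pr[m_i=m]=\pi_m$.
\item {\em Mark} each entry independently with probability $\theta$.
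\item Give the marked entries uniformly random distinct columns. Give all unmarked entries the same column $J$, which is uniform and independent of everything else.
\end{enumerate}
If more than $k$ entries are marked, we say that there is an {\em overflow} and give every entry the column $J$. The number of marks has mean $\beta k$ and variance at most $k$, so an overflow has probability $O(1/k)$. From here on, asymptotic notation refers to $k\to\infty$ with $\alpha$ and $\gamma$ fixed. We will adjust the length of the tuple to $r$ at the end.

The row profile has $\Phi=(1-\pi_0)k$ and $W=\pi_1k$. The column profile has $W\ge\beta k-o(k)$. We must show that no profile, however it mixes rows, columns and randomness, matches the potential of the row profile while having noticeably more welfare. This takes three lemmas.

The first lemma handles the rows. Let
$$f(x)=\Ex(1-x)^{m_i}=1-\alpha x+\pi_2x^2,$$
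and for a finite list $z$ of numbers in $[0,1]$ let
$$\Delta(z)=\prod_if(z_i)-\pi_0+\pi_1\Big(\sum_iz_i-1\Big).$$

\begin{lem}\label{lem:list}
Always $\Delta(z)\ge0$. Moreover, for every $\eta>0$ there is $\delta\in(0,1)$, independent of the length of $z$, with the following property. If $\Delta(z)\le\delta$, then one entry of $z$ is at least $1-\eta$ and the other entries have sum at most $\eta$.
\end{lem}

\begin{proof}
We may assume that $\eta<1/3$ and, by appending zeros, that $z$ has at least two entries. Let $x,y\in[0,1]$, and put $u=x+y-1$ and $v=(1-x)(1-y)$. Write $(z,x)$ for the list $z$ followed by $x$. Expanding, and using $\alpha^2=(2+\alpha)\pi_2$ and $\pi_1^2+\pi_1\pi_2=2\pi_0\pi_2$, we get
\begin{align}
f(x)f(y)-f(x+y)&=\pi_2xy\big(\alpha(1-x-y)+\pi_2xy\big),\label{eq:merge}\\
\Delta(x,y)&=\pi_2\big(\pi_0u^2-\pi_1uv+\pi_2v^2\big),\label{eq:two}\\
\Delta(z,x)&=f(x)\Delta(z)+\pi_1\Big(\sum_iz_i-1\Big)(1-f(x))+\pi_0\pi_2x^2.\label{eq:append}
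\end{align}
The quadratic form in \eqref{eq:two} is positive definite, since $\pi_1^2<2\pi_0\pi_2$. So $\Delta(x,y)\ge0$, with equality only when $\{x,y\}=\{0,1\}$.

As long as the list has at least three entries and its two smallest entries have sum at most $1$, replace these two by their sum. By \eqref{eq:merge} this never increases $\Delta$. The process ends in one of two ways.

Suppose that at least three entries remain. Then any two of them have sum greater than $1$, and the largest exceeds $1/2$. Start from the two smallest and append the others in increasing order. By \eqref{eq:two}, \eqref{eq:append} and $0\le f\le1$, we get $\Delta(z)\ge\pi_0\pi_2/4$. We take $\delta$ smaller than this number.

Suppose that two entries $x\ge y$ remain. Then $\Delta(z)\ge\Delta(x,y)\ge0$. By compactness, if $\delta$ is small then $\Delta(x,y)\le\delta$ forces $x\ge1-\eta$ and $y\le\eta$. If $x$ had been created by a merger, some other entry would have been at least $x/2$ at that moment. This would give $y\ge x/2>1/3$, a contradiction. So $x$ is an entry of $z$, and $y$ is the sum of the others.
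\end{proof}

The second lemma handles the columns, which are drawn without replacement. Its proof uses the switching coupling familiar from Poisson approximation \cite{BHJ}.

\begin{lem}\label{lem:perm}
Let $(a_{lj})\in[0,1]^{k\times k}$ and $B\subset[k]$. Put $\kappa_j=\frac1k\sum_la_{lj}$ and $\rho_l=\frac1k\sum_{j\notin B}a_{lj}$. For a uniformly random permutation $g$ of $[k]$,
$$\Ex\prod_l(1-a_{l,g(l)})\ge\prod_l(1-\rho_l)\prod_{j\in B}(1-\kappa_j)-\sum_{j\notin B}\kappa_j^2-\frac{|B|}k\sum_j\kappa_j.$$
\end{lem}

\begin{proof}
Divide the cells into blocks. Each column in $B$ is a block, and the part of each row outside these columns is a block. A permutation uses at most one cell of a block. Start with the zero matrix and fill in the blocks one at a time. Let $(a'_{lj})$ be the current matrix and $Y=\prod_l(1-a'_{l,g(l)})$. Filling in a block $Q$ replaces $\Ex Y$ by
$$\Ex Y-\frac1k\sum_{(l,j)\in Q}a_{lj}\,\Ex[Y\mid g(l)=j].$$
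Exchanging the values of $g$ at $l$ and $g^{-1}(j)$ produces a permutation that is uniform subject to sending $l$ to $j$. The exchange removes at most the cells $(l,g(l))$ and $(g^{-1}(j),j)$, so it raises $Y$ by at most the sum of $a'$ on these cells. Hence
$$\Ex[Y\mid g(l)=j]\le\Ex Y+\frac1k\sum_{j'}a'_{lj'}+\frac1k\sum_{l'}a'_{l'j}.$$
The factors $1-\frac1k\sum_Qa_{lj}$ lie in $[0,1]$. By induction, the final expectation is at least the product of these factors minus $k^{-2}\sum a_{lj}a_{l'j'}$. The sum is over unordered pairs of cells that share a row or a column but lie in different blocks.

If such a pair shares a column, that column is outside $B$. These pairs contribute at most $\sum_{j\notin B}\kappa_j^2$. If it shares a row, one of its cells is in a column of $B$. These pairs contribute at most $k^{-2}|B|\sum_{l,j}a_{lj}=\frac{|B|}k\sum_j\kappa_j$.
\end{proof}

We can now analyze a single color. For $x\in[0,1]^{k\times k}$, draw the random tuple and {\em select} each entry of type $(i,j)$ independently with probability $x_{ij}$. Let $X$ be the number of selected entries, and put
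$$\mu(x)=\frac1k\sum_{i,j}x_{ij},\qquad D(x)=\Pr[X=0]-\pi_0+\pi_1(\mu(x)-1).$$

\begin{lem}\label{lem:color}
For every $\epsilon>0$ there is a constant $K$ such that, for all large $k$ and all $x\in[0,1]^{k\times k}$,
$$\Pr[X=1]\le\pi_1+\epsilon+KD(x).$$
\end{lem}

\begin{proof}
Choose $0<\eta<\min(\epsilon/5,1-\gamma)$, take $\delta$ from Lemma~\ref{lem:list}, and let $K=1/\delta$. If $\mu(x)>1+2/\pi_1$, then $D(x)\ge1$ and we are done. So assume $\mu(x)\le1+2/\pi_1$. All error terms below are uniform in $x$.

Let $y_j=\frac1k\sum_ix_{ij}$, so that $\sum_jy_j=\mu(x)=O(1)$. Let $B=\{j:y_j>k^{-1/4}\}$. Then $|B|=O(k^{1/4})$, and $\Pr[J\in B]=o(1)$. Let $x'$ be $x$ with the columns in $B$ set to zero, and put
$$\rho_i=\frac1k\sum_jx'_{ij},\qquad z_i^J=\theta\rho_i+(1-\theta)x'_{iJ}.$$
Let $z^J$ be the list consisting of $z_1^J,\dots,z_k^J$ and the numbers $\gamma y_j$ for $j\in B$.

\medskip\noindent{\bf The probability of no selected entry:}
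Let $m_i'$ be the number of marked entries in row $i$, and put $\kappa_j=\frac1k\sum_im'_ix_{ij}$. The $m_i'$ are independent, lie in $[0,2]$ and have mean $\beta$. So
$$\kappa_j\le2y_j\qquad\text{and}\qquad\Ex|\kappa_j-\beta y_j|\le k^{-1/2}.$$
Fix $J\notin B$ and an outcome of steps 1 and 2 with no overflow. Form a $k\times k$ matrix from $m_i'$ copies of row $i$ of $x$, for each $i$, together with zero rows. Its column means are the $\kappa_j$. For this matrix the two error terms in Lemma~\ref{lem:perm} are $O(k^{-1/4})$. So the conditional probability that $X=0$ is at least
$$\prod_i(1-\rho_i)^{m_i'}(1-x'_{iJ})^{m_i-m_i'}\prod_{j\in B}(1-\beta y_j)-\sum_{j\in B}|\kappa_j-\beta y_j|-O(k^{-1/4}).$$
Average over steps 1 and 2, allowing $O(1/k)$ for an overflow. For every $J\notin B$ we obtain
$$\Pr[X=0\mid J]\ge\prod_{i=1}^kf(z_i^J)\prod_{j\in B}(1-\beta y_j)-O(k^{-1/4}).$$
The function $f$ is convex, with $f(0)=1$ and $f(1)=\pi_0$. Hence $f(\gamma y_j)\le1-\beta y_j$. Also, over a uniform $J\in[k]$, the sum of the list $z^J$ has mean $\sum_{j\notin B}y_j+\gamma\sum_{j\in B}y_j\le\mu(x)$. It follows that
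\begin{equation}\label{eq:avg}
\Ex_J\,\Delta(z^J)\le D(x)+o(1).
\end{equation}

\medskip\noindent{\bf The probability of one selected entry:}
Call $J$ {\em good} if $J\notin B$ and $\Delta(z^J)\le\delta$. Since $\Delta\ge0$, Markov's inequality and \eqref{eq:avg} show that $J$ fails to be good with probability at most $KD(x)+o(1)$.

Condition on a good $J$. By Lemma~\ref{lem:list}, one entry of $z^J$ is at least $1-\eta$ and the rest have sum at most $\eta$. As $\gamma y_j\le\gamma<1-\eta$, the large entry is $z_i^J$ for some row $i$. In the next two estimates we count entries only when there is no overflow, in which case each marked entry has a uniform column. The expected number of selected entries outside row $i$ is at most
$$\alpha\sum_{i'\in[k]\setminus\{i\}}z_{i'}^J+\beta\sum_{j\in B}y_j\le2\eta,$$
because $\alpha<2$ and $\beta<\gamma$. The expected number of unselected entries in row $i$ is at most $\alpha(1-z_i^J)\le2\eta$. So $X=m_i$ except with probability $4\eta+o(1)$. Since $m_i$ is independent of $J$, we get $\Pr[X=1\mid J]\le\pi_1+4\eta+o(1)$.

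Altogether $\Pr[X=1]\le\pi_1+4\eta+KD(x)+o(1)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is contained in Theorem~\ref{thm:cf}. For the lower bound, by passing to subsequences, it is enough to consider $k\to\infty$ with $r/k\to\alpha\in[0,2)$.

If $\alpha=0$, then part 1 of Theorem~\ref{thm:cf} and the binomial formula give
$$PoS(\HH_r,k)-1\ge\frac{r-2}{2k-2}=(1-o(1))\frac{r-2}{2k-r}.$$

Now let $\alpha>0$ and use the template above. Fix $\epsilon'>0$. Given a profile $p$, apply Lemma~\ref{lem:color} with $\epsilon'$ to the matrix $x^a_{ij}=p_{(i,j)}(a)$ of each color $a$. Over the $k$ colors, the probabilities $\Pr[X=1]$ add up to $W(p)$, the probabilities $\Pr[X=0]$ add up to $k-\Phi(p)$, and the numbers $\mu(x^a)$ add up to $k$. Hence
\begin{equation}\label{eq:tradeoff}
W(p)\le(\pi_1+\epsilon')k+K\big((1-\pi_0)k-\Phi(p)\big).
\end{equation}

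The length of the random tuple has mean $\alpha k$ and variance at most $k$. Make it exactly $r$ by deleting entries or appending entries of a fixed type. This affects $o(k)$ entries in expectation. Deleting or appending one entry changes $\phi$ and $\sigma$ by at most $1$ each. So $\Phi$ and $W$ change by $o(k)$, uniformly in $p$.

A maximizer of the new $\Phi$ is at least as good as the row profile. Its value under the old $\Phi$ is thus at least $(1-\pi_0)k-o(k)$. Since $\epsilon'$ is arbitrary, \eqref{eq:tradeoff} shows that the new template has $\Wp\le\pi_1k+o(k)$. The column profile shows that it has $\Wo\ge\beta k-o(k)$. By Lemma~\ref{lem:template},
$$\liminf PoS(\HH_r,k)\ge\frac\beta{\pi_1}=\frac{2\gamma}{2-\alpha}.$$
Let $\gamma\to1$. As $\frac{r-2}{2k-r}\to\frac2{2-\alpha}-1>0$, the theorem follows.
\end{proof}

For $\alpha=1$ we have $\pi_0=\pi_1=\pi_2=1/3$. Letting $\gamma$ tend to $1$ slowly gives the hypergraphs described in the introduction.

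\section{Discussion and Open Problems}\label{sec:disc}

The discussion in \cite{SS} proposes a third game, which we call the {\em monopoly game}. Here a hyperedge pays $1$ to a vertex that is its only uniquely colored member. The PoA is shown there to be infinite unless $(r,k)=(3,2)$, and the PoS is suggested as a more informative measure. In several cases it is infinite too.

\begin{claim}
In the monopoly game, $PoS(\HH_r,k)=\infty$ if $r=3$ and $k\ge3$, if $r=4$, and if $r\ge4$ and $k=2$.
\end{claim}

\begin{proof}
For $k=2$ the game is the CF game, and part 3 of Theorem~\ref{thm:cf} applies. For $r\in\{3,4\}$, a hyperedge $e$ pays $v$ exactly when $e\setminus\{v\}$ is monochromatic and $e$ is not. So the utility of $v$ differs from its NM utility by a term that does not depend on $c(v)$, and the two games have the same equilibria. The proof of Lemma~\ref{lem:template} therefore applies unchanged, with the NM function $\phi$ and with $\sigma$ the indicator that exactly one color occurs once.

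Take $T=[k]$ and let $i,j,l$ denote uniformly random distinct types. For $r=4$ use the tuple $(i,i,j,j)$. For $r=3$ use $(i,i,j)$ with probability $\eta>0$, and $(i,j,l)$ otherwise. In both cases a profile avoids monochromatic tuples exactly when its distributions have disjoint supports. So the maximizers of $\Phi$ are the renamings of the identity profile, and $\Wp$ is $0$ or $\eta$, respectively. The uniform profile has positive welfare that does not depend on $\eta$. Let $\eta\to0$.
\end{proof}

We leave the following questions open:
\begin{itemize}
\item We have not found the exact PoS of the CF game for general fixed $r<2k$. For $k=r=3$, Theorem~\ref{thm:cf} places it between $5/4$ and $4/3$. When $r/k$ tends to $2$ from below, it determines the PoS only within a factor of $2$.
\item For $r\ge5$ and $k\ge3$, the reductions above do not apply to the monopoly game. Is its PoS infinite there as well?
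\item Our hypergraphs are large and have no evident geometric structure. Is the PoS smaller for hypergraphs induced by discs in the plane, which arise in frequency assignment?
\end{itemize}

\end{document}
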